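\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\e}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\mathcal{P}}
\renewcommand{\d}{{\rm d}}
\newcommand{\X}{\mathcal{P}_2(H)}
\newcommand{\E}{\mathcal{E}}
\newcommand{\Sp}{\mathcal{S}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\mm}{\mathsf{m}}
\newcommand{\sd}{\mathsf{s}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Bary}{Bar}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{Universality of Generalized Wasserstein Barycenters of Three Measures}
\author{Claude}
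\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A generalized Wasserstein barycenter minimizes a signed combination of squared 2-Wasserstein distances. It is unique on the line, and also when only one weight is positive. We show that the first remaining signed case, two positive weights and one negative weight in dimension at least two, is already universal. A finite set of finitely supported measures is the set of barycenters of such a triple if and only if its elements have the same mean and variance and no two of them lie on the same line. Every compact set of measures with the same mean and variance is a Hausdorff limit of barycenter sets. We also characterize the Mosco limits of barycenter functionals, and the continuous curves that barycenters can approximate when the weights vary affinely. In $\R^d$, all these limits are reached with three smooth log-concave measures that are arbitrarily close to Gaussians.
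\end{abstract}

\section{Introduction and main results}
Let $H$ be a real separable Hilbert space, and let $(\X,W_2)$ be the space of Borel probability measures $\mu$ on $H$ with $m_2^2(\mu)=\int|x|^2\d\mu<\infty$. We call \emph{population} a finite signed Borel measure $\lambda$ on $\X$ such that
\[
	\lambda(\X)=1,\qquad \int_{\X}m_2^2(\nu)\,\d|\lambda|(\nu)<\infty .
\]
Its \emph{generalized barycenters} are the minimizers of
\[
	\E_\lambda(\mu)=\int_{\X}W_2^2(\mu,\nu)\,\d\lambda(\nu),
\]
and we denote their set by $\Bary(\lambda)$. Tornabene, Veneroni and Savar\'e \cite{TVS} proved that $\Bary(\lambda)$ is never empty, and that it has a single element if $H=\R$ or if $\lambda^+$ is concentrated on one measure. They also gave a symmetric example in $\R^2$ where uniqueness fails. This leaves open how much structure survives outside these two cases.

We answer this question by determining which sets, functionals and curves the problem can produce. It turns out that the smallest populations not covered by the existing theory already produce all of them. We call \emph{triple} a population of the form
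\begin{equation}
\label{eq:triple}
	\lambda=\sum_{j=0}^2\lambda_j\delta_{\nu_j},\qquad \lambda_0<0<\lambda_1,\lambda_2,\qquad \lambda_0+\lambda_1+\lambda_2=1.
\end{equation}
For the weights $(-1,1,1)$, its barycenter is the metric analogue of the fourth vertex $\nu_1+\nu_2-\nu_0$ of a parallelogram. We write
\[
	\mm(\mu)=\int x\,\d\mu(x),\qquad \sd^2(\mu)=\int|x-\mm(\mu)|^2\d\mu(x)
\]
for the mean and the (scalar) variance of $\mu$. Our first result is exact.

\begin{theorem}
\label{th:exact}
Let $\dim H\ge2$, let $K$ be a nonempty finite set of finitely supported probability measures on $H$, and fix weights as in \eqref{eq:triple}. The following are equivalent.
\begin{itemize}
\item[(a)] $K=\Bary(\lambda)$ for some population $\lambda$.
\item[(b)] The elements of $K$ have the same mean and the same variance, and no line contains the supports of two of them.
\item[(c)] There is a triple $\lambda$ with the given weights such that $K=\Bary(\lambda)$ and
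\begin{equation}
\label{eq:growth}
	\E_\lambda(\mu)-\min\E_\lambda\ \ge\ \min_{\mu'\in K}W_2^2(\mu,\mu')\qquad\forall\mu\in\X .
\end{equation}
\end{itemize}
If $H=\R^d$, the three measures in (c) can be chosen with smooth, compactly supported densities.
\end{theorem}

The numbers of positive and negative weights are optimal. One positive weight gives uniqueness. Without negative weights $\Bary(\lambda)$ is convex, so it is finite only if it is a singleton. The condition on lines in (b) is the one-dimensional uniqueness theorem of \cite{TVS}; apart from the mean and the variance, it is the only obstruction.

The equivalence fails for some countable compact sets (Section \ref{ssec:counter}). For general sets we therefore describe the closure. Here the data can be much more regular. For $\e\in(0,1)$, let $\G_\e\subset\P_2(\R^d)$ be the class of measures with density $e^{-U}$, where
\[
	U\in C^\infty(\R^d),\qquad (1-\e)I\le D^2U\le(1+\e)I.
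\]
We say that a triple is \emph{in $\G_\e$} if $\nu_0,\nu_1,\nu_2\in\G_\e$. In the next three theorems $\e$ is arbitrary and the weights are part of the construction.

\begin{theorem}
\label{th:sets}
Let $\dim H\ge2$ and let $K\subset\X$ be nonempty and compact. The following are equivalent.
\begin{itemize}
\item[(a)] $K$ is a Hausdorff limit of barycenter sets of populations.
\item[(b)] The elements of $K$ have the same mean and the same variance.
\item[(c)] $K$ is a Hausdorff limit of barycenter sets of triples.
\end{itemize}
If $H=\R^d$, the triples can be chosen in $\G_\e$.
\end{theorem}

By \cite[Theorem 1.2]{TVS}, barycenter functionals are stable under Mosco convergence if the positive and negative parts of the populations converge together with their moments. Without this control, only the behaviour under translations and dilations is retained. Let $D_r\mu$ be the image of $\mu$ under $x\mapsto rx$, and set $\mm_\lambda=\int\mm(\nu)\,\d\lambda(\nu)$. The weak topology and Mosco convergence are recalled in Section \ref{ssec:weak}.

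\begin{theorem}
\label{th:mosco}
Let $d\ge2$ and let $\mathcal F:\P_2(\R^d)\to(-\infty,+\infty]$ be finite at some measure which is not a Dirac mass. The following are equivalent.
\begin{itemize}
\item[(a)] $\mathcal F$ is the Mosco limit of $\E_{\lambda^n}-\E_{\lambda^n}(\delta_0)$ for some populations $\lambda^n$ with $\mm_{\lambda^n}=0$.
\item[(b)] $\mathcal F=m_2^2+\HH$, where $\HH$ is weakly sequentially lower semicontinuous and translation invariant, $\HH(\delta_0)=0$, and $\HH(D_r\mu)=r\HH(\mu)$ for $r>0$.
\item[(c)] Statement (a) holds with triples in $\G_\e$.
\end{itemize}
\end{theorem}

Finally, we let the weights move along a segment, as they do in regression and extrapolation. In a Hilbert space the barycenter would then move along a straight line.

\begin{theorem}
\label{th:curves}
Let $d\ge2$ and let $(\mu_\tau)_{\tau\in[0,1]}$ be a continuous curve in $\P_2(\R^d)$. The following are equivalent.
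\begin{itemize}
\item[(a)] For every $\zeta>0$ there is a segment of populations $\lambda^\tau=(1-\tau)\lambda^0+\tau\lambda^1$ such that $W_2(\mu,\mu_\tau)\le\zeta$ for all $\tau\in[0,1]$ and all $\mu\in\Bary(\lambda^\tau)$.
\item[(b)] $\tau\mapsto\mm(\mu_\tau)$ is affine and $\tau\mapsto\sd(\mu_\tau)$ is convex.
\item[(c)] Statement (a) holds with triples $\lambda^\tau$ in $\G_\e$ whose three measures do not depend on $\tau$.
\end{itemize}
\end{theorem}

All four proofs use the same idea. We take $\nu_0$ close to the mixture $\frac12(\nu_1+\nu_2)$. The convexity defect of $W_2^2(\mu,\cdot)$ at this mixture vanishes only if one and the same optimal map sends both $\nu_1$ and $\nu_2$ to $\mu$. With large weights, this becomes a constraint on $\mu$. A small displacement of $\nu_0$ forces the map to be constant on prescribed tiles. The constraint then says that $\nu_1-\nu_2$ has zero mass on each level set of the map, and we choose $\nu_1-\nu_2$ so that only the desired groupings of tiles have this property.

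\subsection{Literature review and related problems}
\subsubsection*{Wasserstein barycenters}
For positive weights in $\R^d$, Agueh and Carlier \cite{AC} proved uniqueness when one of the measures is absolutely continuous. For signed weights, Jacobs and Zhou \cite{JZ} obtained uniqueness for absolutely continuous data under the assumption that a dual problem has a saddle point. Gallou\"et, Natale and Todeschi \cite{GNT26} then showed that absolute continuity alone is not enough. Their example and that of \cite[Section 5.3]{TVS} are the closest results to ours. In both, non-uniqueness follows because a minimizer cannot share a symmetry of the data. Here the minimizers are prescribed and no symmetry is involved. Theorem \ref{th:sets} also shows that smoothness and uniform log-concavity do not restore uniqueness.

\subsubsection*{Metric extrapolation}
The case of one positive weight goes back to Matthes and Plazotta \cite{MP}, and has convex reformulations \cite{GNT25,GNT26}. Uniqueness comes from convexity along generalized geodesics based at the positively weighted measure. It is observed in \cite[Remark 5.4]{TVS} that this argument cannot accommodate two base points. Theorem \ref{th:exact} rules out any substitute: with two positive weights, the sublevel sets can have arbitrarily many components, in prescribed positions.

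\subsubsection*{Fr\'echet regression}
The global regression model of Petersen and M\"uller \cite{PM}, studied for multivariate distributions in \cite{FM}, predicts a barycenter whose weights are affine in the covariate. For three observations at affinely independent covariates in $\R^2$, the weights are the barycentric coordinates. Theorem \ref{th:curves} thus describes what this model can predict along a segment of covariates outside the data.

\subsubsection*{Tools}
We use the description of semi-discrete transport by polyhedral cells \cite{AHA}, its linearization by a graph Laplacian \cite{KMT}, and Hoffman's error bound \cite{Hoffman}. The rigidity argument in Lemma \ref{lemma:generic} is the classical one for polytopes with triangular faces \cite{Shephard}. Maps that transport several measures at once are studied, for other purposes, in \cite{WZ}.

\subsection{Plan of the paper}
Section \ref{sec:setting} fixes the notation and derives the necessary conditions. Section \ref{sec:poly} contains the polyhedral geometry. Theorem \ref{th:exact} is proved in Section \ref{sec:exact}, which ends with a counterexample for infinite sets. Section \ref{sec:gauss} constructs nearly Gaussian triples, and Section \ref{sec:proofs} deduces the other three theorems.

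\section{Setting and notation}
\label{sec:setting}

\subsection{Maximal correlation}
For $\mu,\nu\in\X$, let $[\mu,\nu]$ be the maximum of $\int x\cdot y\,\d\pi$ over the transport plans $\pi$ between $\mu$ and $\nu$. Then
\[
	W_2^2(\mu,\nu)=m_2^2(\mu)+m_2^2(\nu)-2[\mu,\nu].
\]
We have $[D_r\mu,\nu]=[\mu,D_r\nu]=r[\mu,\nu]$ for $r\ge0$. If $\mu$ is centered, translating $\nu$ does not change $[\mu,\nu]$. By gluing plans, $[\cdot,\nu]$ is $m_2(\nu)$-Lipschitz for $W_2$, and it is $R$-Lipschitz for $W_1$ if $\nu$ is supported in $\{|y|\le R\}$. By mixing plans,
\begin{equation}
\label{eq:concave}
	\Big[\sum_k w_k\mu_k,\sum_k w_k\nu_k\Big]\ge\sum_k w_k[\mu_k,\nu_k]\qquad\text{if }w_k\ge0,\ \sum_kw_k=1.
\end{equation}

If $\nu\in\P_2(\R^d)$ is absolutely continuous, the optimal plan is unique. It is induced by the Brenier map, the $\nu$-a.e.\ unique gradient of a convex function that pushes $\nu$ to $\mu$ \cite{Brenier}. If $\mu_n\to\mu$ narrowly with bounded second moments, the Brenier maps converge in $\nu$-measure \cite[Corollary 5.23]{Villani}. We denote by $\gamma$ both the standard Gaussian measure on $\R^d$ and its density.

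\subsection{Weak topology}
\label{ssec:weak}
Following \cite{NS}, $\mu_n\to\mu$ \emph{weakly} if the second moments are bounded and the convergence is narrow for the weak topology of $H$. Sequences with bounded second moments have weakly convergent subsequences, and $[\cdot,\nu]$ is weakly sequentially continuous \cite[Corollary 2.4 and Lemma 4.2]{TVS}. In $\R^d$, weak convergence means $W_1$-convergence with bounded second moments.

Functionals $\mathcal F_n$ \emph{Mosco-converge} to $\mathcal F$ if $\liminf\mathcal F_n(\mu_n)\ge\mathcal F(\mu)$ whenever $\mu_n\to\mu$ weakly, and every $\mu$ is the $W_2$-limit of a sequence with $\limsup\mathcal F_n(\mu_n)\le\mathcal F(\mu)$.

\subsection{Necessary conditions}
Let $\mu^\circ$ be the centered translate of $\mu$. For a population $\lambda$, set
\[
	h_\lambda(\mu)=\int[\mu^\circ,\nu]\,\d\lambda(\nu).
\]
This function is translation invariant and $h_\lambda(D_r\mu)=rh_\lambda(\mu)$ for $r\geq0$. With a constant $c_\lambda$,
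\begin{equation}
\label{eq:split}
	\E_\lambda(\mu)=|\mm(\mu)-\mm_\lambda|^2+\sd^2(\mu)-2h_\lambda(\mu)+c_\lambda .
\end{equation}
Translating the measures of a triple separately changes $\mm_\lambda$ at will and leaves $h_\lambda$ unchanged. Let $\Sp$ be the set of centered measures with variance one, and let $\sd_\lambda=\max\{0,\sup_\Sp h_\lambda\}$.

\begin{proposition}
\label{prop:nec}
Let $\lambda$ be a population.
\begin{itemize}
\item[(i)] If $\sd_\lambda=0$, then $\Bary(\lambda)=\{\delta_{\mm_\lambda}\}$. Otherwise, the barycenters are the translates by $\mm_\lambda$ of the measures $D_{\sd_\lambda}\omega$, where $\omega$ maximizes $h_\lambda$ on $\Sp$.
\item[(ii)] If $\sd_\lambda>0$, every maximizing sequence of $h_\lambda$ in $\Sp$ has a subsequence converging in $W_2$ to a maximizer. In particular, $\Bary(\lambda)$ is compact.
\item[(iii)] No line contains the supports of two distinct barycenters.
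\end{itemize}
\end{proposition}
\begin{proof}
(i) follows by minimizing \eqref{eq:split} over translations and dilations.

(ii) Extract a subsequence $\omega_n\to\omega$ weakly. Testing the continuity of $[\cdot,\nu]$ with Dirac masses and with $\nu=\omega$ shows that $\omega$ is centered and $\sd(\omega)\le1$. By dominated convergence, $\sd_\lambda=h_\lambda(\omega)\le\sd_\lambda\sd(\omega)$. Hence $\omega\in\Sp$, and $W_2^2(\omega_n,\omega)=2-2[\omega_n,\omega]\to0$.

(iii) Let $P$ be the orthogonal projection onto a line. For $\mu$ supported on the line, $W_2^2(\mu,\nu)=W_2^2(\mu,P_\sharp\nu)+\int|y-Py|^2\d\nu$. On these measures, $\E_\lambda$ is therefore a one-dimensional barycenter functional plus a constant. Such a functional has a unique minimizer \cite[Theorem 1.3]{TVS}.
\end{proof}

This proves (a)$\Rightarrow$(b) in Theorems \ref{th:exact} and \ref{th:sets}. It does so in Theorem \ref{th:curves} too, since $\mm_\lambda$ is affine and $\sd_\lambda$ is convex in $\lambda$. The implication (c)$\Rightarrow$(a) is trivial in all four theorems.

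\section{Polyhedral potentials}
\label{sec:poly}
Let $d\ge2$. A \emph{polyhedral function} on $\R^d$ is a finite maximum
\[
	\psi(y)=\max_k\,(x_k\cdot y-\beta_k),
\]
written with distinct slopes $x_k$ and so that each \emph{cell} $C_k=\{y:\psi(y)=x_k\cdot y-\beta_k\}$ has nonempty interior. A \emph{wall} is an intersection $C_k\cap C_l$ of dimension $d-1$. It is normal to $x_k-x_l$. The \emph{skeleton} of $\psi$ is the union of its walls. The \emph{adjacency graph} has the cells as vertices and the walls as edges, and it is connected.

\subsection{Transversal families}
\begin{definition}
Non-affine polyhedral functions $\psi_1,\dots,\psi_N$ are \emph{transversal} if, for $i\neq j$,
\begin{itemize}
\item[(T1)] no hyperplane contains both a wall of $\psi_i$ and a wall of $\psi_j$;
\item[(T2)] no hyperplane contained in the skeleton of $\psi_i$ is parallel to a hyperplane contained in the skeleton of $\psi_j$.
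\end{itemize}
\end{definition}
A \emph{tile} is an intersection of $N$ cells, one for each $\psi_i$, with nonempty interior. The union $O$ of the interiors of the tiles is the complement of all the skeleta. Let $\V_i$ be the space of real functions on $O$ that are constant on each cell of $\psi_i$, and let $\V=\V_1+\dots+\V_N$.

\begin{lemma}[Separation]
\label{lemma:sep}
Let $\psi_1,\dots,\psi_N$ be transversal.
\begin{itemize}
\item[(i)] If $g_i\in\V_i$ and $\sum_ig_i=0$, then every $g_i$ is constant.
\item[(ii)] Suppose that the tiles are partitioned into groups, and that the union $Q$ of each group is convex and satisfies $\one_Q\in\V$. Then there is one index $i$ such that $\one_Q\in\V_i$ for all the groups.
\end{itemize}
\end{lemma}
\begin{proof}
The distributional gradient of $g_i\in\V_i$ is a surface measure on the walls of $\psi_i$. By (T1), these measures are mutually singular for different $i$. This gives (i).

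For (ii), let $Q\ne\R^d$ be one of the convex polyhedra and write $\one_Q=\sum_ig_i$. Each facet of $Q$ is covered by walls lying in its hyperplane. By (T1) they belong to a single $\psi_i$, and we call $i$ the colour of the facet. By mutual singularity, $\nabla g_i$ is the restriction of $\nabla\one_Q$ to the facets of colour $i$.

Suppose that two facets $F,F'$ share a face of dimension $d-2$, and that only $F$ has colour $i$. Take a ball $B$ centered in the relative interior of that face and meeting no other facet. The set $B\setminus F$ is connected, so $g_i$ is a.e.\ constant in $B$. This contradicts its jump across $F$. Hence adjacent facets have the same colour.

The facets of a convex polyhedron are connected by such adjacencies, unless the polyhedron is a slab between two parallel hyperplanes. In that case the two colours agree by (T2). So all facets of $Q$ have one colour $i$, the other $g_j$ are constant, and $\one_Q\in\V_i$. Two polyhedra of the partition that meet in dimension $d-1$ have the same colour by (T1), and any two are joined by a chain of such neighbours.
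\end{proof}

We will detect the condition $\one_Q\in\V$ with a single linear functional.
\begin{remark}
\label{rem:f}
Let $S$ be a finite set and $V$ a subspace of $\R^S$. There is $f\in V^\perp$ such that, for $A\subset S$,
\[
	\sum_{y\in A}f_y=0\quad\Longleftrightarrow\quad\one_A\in V.
\]
Indeed, each of the finitely many sets $A$ with $\one_A\notin V$ excludes only a proper subspace of $V^\perp$.
\end{remark}

\subsection{Existence of transversal families}
The next lemma is where the condition on lines is used. Since the target measures are given, only the source measure can be perturbed.

\begin{lemma}[Prescribed measures]
\label{lemma:prescribed}
Let $\omega_1,\dots,\omega_N\in\Sp$ be distinct finitely supported measures on $\R^d$, no two of them supported on the same line. There is a positive probability density $\rho$ with finite second moment whose Brenier maps to the $\omega_i$ are the gradients of transversal polyhedral functions.
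\end{lemma}
\begin{proof}
\emph{Step 1: choice of $\rho$.} Enlarge the family by adding all measures $p\delta_x+(1-p)\delta_{x'}$, where $x\ne x'$ are atoms of some $\omega_i$ and $p\in(0,1)$ is the $\omega_i$-measure of some set. The enlarged family is finite.

Consider positive probability densities $\rho$ with $\rho-\gamma\in C_c^\infty$. For a member $\mu=\sum_kp_k\delta_{x_k}$ of the family, the Brenier potential from $\rho$ to $\mu$ is polyhedral, with slopes $x_k$ and $\rho(C_k)=p_k$. The vector $\beta$ is unique up to an additive constant. Differentiating the measure of a polyhedron with respect to the positions of its facets shows that $\beta\mapsto(\rho(C_k))_k$ is $C^1$, with differential $-L$, where
\[
	(Lg)_k=\sum_{l\ne k}\frac{g_k-g_l}{|x_k-x_l|}\int_{C_k\cap C_l}\rho\,\d\mathrm{vol}_{d-1}
\]
(cf.\ \cite{KMT}). This is a weighted Laplacian of the adjacency graph, so it is invertible on vectors of zero sum. Let $u\in C_c^\infty$ have zero integral. By the implicit function theorem, the vector $\beta$ associated with $\rho+tu$ can be chosen differentiable near $t=0$, and at $t=0$
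\begin{equation}
\label{eq:response}
	L\dot\beta=\Big(\int_{C_k}u\,\d y\Big)_k .
\end{equation}

To each pair of atoms of each member of the family, associate the hyperplane $\{(x_k-x_l)\cdot y=\beta_k-\beta_l\}$. Choose $\rho$ so that the number of coincidences between pairs of these hyperplanes is minimal. Distinct hyperplanes remain distinct for $\rho+tu$ with $t$ small. By minimality, equal hyperplanes remain equal.

We claim that the following holds for any two members $\mu,\mu'$ of the family.
\begin{itemize}
\item[$(*)$] If $\mu$ is not supported on a line, and some hyperplane contains a wall for $\mu$ and a wall for $\mu'$, then $\mu'$ is a translate of $D_r\mu$ for some $r>0$.
\end{itemize}

\emph{Step 2: cycles.} Let $\mu$ be as in $(*)$. No cell $C_k$ contains a hyperplane, since all the vectors $x_k-x_l$ would be normal to it. Hence $\R^d\setminus C_k$ is connected, and it stays connected after the faces of dimension $d-2$ are removed. Thus the adjacency graph is 2-connected, and any two of its edges lie on a common cycle.

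Attach to the edge $kl$ the vector $\xi_{kl}=e_k-e_l$, where $(e_k)$ is the canonical basis. Along a cycle these vectors add up to zero, and no nonempty proper subfamily does. We deduce that \emph{if each $\xi_{kl}$ lies in one of the summands of a direct sum, then they all lie in the same summand.}

\emph{Step 3: proof of $(*)$.} Primes refer to $\mu'$, and we identify a vector $(g_k)$ with the step function $\sum_kg_k\one_{C_k}$. Let $\mathcal A$ be the space of such functions that are also constant on the cells for $\mu'$. Suppose that the wall $kl$ lies in the same hyperplane as a wall $k'l'$ for $\mu'$, with the same orientation. The identity
\[
	\frac{\beta_k-\beta_l}{|x_k-x_l|}=\frac{\beta'_{k'}-\beta'_{l'}}{|x'_{k'}-x'_{l'}|}
\]
persists for $\rho+tu$. Differentiate it using \eqref{eq:response} and the symmetry of $L$ and $L'$. Since $u$ is arbitrary,
\begin{equation}
\label{eq:green}
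	\frac{L^{-1}\xi_{kl}}{|x_k-x_l|}-\frac{(L')^{-1}\xi_{k'l'}}{|x'_{k'}-x'_{l'}|}\quad\text{is a.e.\ constant on }\R^d .
\end{equation}
In particular $\xi_{kl}\in L\mathcal A$. If instead the hyperplane of the wall $kl$ contains no wall for $\mu'$, then the wall $kl$ meets the interior of a cell for $\mu'$. In that case $g_k=g_l$ for all $g\in\mathcal A$, that is, $\xi_{kl}\in\mathcal A^\perp$.

Since $L$ is positive semidefinite, $L\mathcal A\cap\mathcal A^\perp=\{0\}$. By Step 2, all the $\xi_{kl}$ belong to $L\mathcal A$. They span the vectors of zero sum and $\mathcal A$ contains the constants, so $\mathcal A$ contains every vector. Thus each cell for $\mu$ is a union of cells for $\mu'$.

It follows that no cell for $\mu'$ contains a hyperplane, so $\mu'$ is not supported on a line. Exchanging the two measures, we find that they have the same cells, which we label alike. For each wall, $x'_k-x'_l=r_{kl}(x_k-x_l)$ with $r_{kl}>0$. By \eqref{eq:green}, $\xi_{kl}$ is an eigenvector of $L(L')^{-1}$ with eigenvalue $r_{kl}$. By Step 2 again, all the $r_{kl}$ are equal. This proves $(*)$.

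\emph{Step 4: conclusion.} Distinct elements of $\Sp$ do not differ by a translation and a positive dilation. So $(*)$ gives (T1) whenever one of $\omega_i,\omega_j$ is not supported on a line. If both are supported on lines, these are distinct lines through the origin, and the two families of walls are not parallel.

If the skeleton for $\omega_i$ contains a whole hyperplane, each cell lies on one side of it. This hyperplane is then the wall of one of the added two-point measures, and $(*)$ shows that $\omega_i$ is supported on a line. Hence (T2) holds as well.
\end{proof}

When the targets may be perturbed, we can keep the Gaussian source and ask for more. A polyhedral function $\psi$ is \emph{rigid} if every convex function that is affine on its cells has the form $r\psi+{}$affine, with $r\ge0$. We call $\omega_1,\dots,\omega_N\in\Sp$ a \emph{generic family} if $\omega_i=(\nabla\psi_i)_\sharp\gamma$ with $\psi_1,\dots,\psi_N$ transversal and rigid.

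\begin{lemma}
\label{lemma:generic}
For $H=\R^d$, generic families are dense in $\Sp^N$.
\end{lemma}
\begin{proof}
Approximate the given measures by finitely supported ones with at least $d+1$ atoms, and take their Brenier potentials from $\gamma$. A small change of the coefficients $(x_k,\beta_k)$ changes the gradients little in $L^2(\gamma)$. After such a change, we may assume that no two differences of slopes from different potentials are parallel, which gives (T1) and (T2). We may also assume that the slopes which are active at any given point are affinely independent. The sets $\partial\psi_i(y)$ then triangulate the convex hull of the slopes, and the edges of the triangulation correspond to the walls.

Let a convex function have slope $x_k'$ on the cell $C_k$ of $\psi_i$. Along each edge, $x'_k-x'_l=r_{kl}(x_k-x_l)$ with $r_{kl}\ge0$. The three ratios in a triangle agree, hence so do all the ratios in a simplex. Since $d\ge2$, neighbouring $d$-simplices share an edge. All ratios are therefore equal, and $\psi_i$ is rigid. Finally, centering and rescaling the slopes does not change the cells.
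\end{proof}

\section{Proof of Theorem \ref{th:exact}}
\label{sec:exact}
Fix a radial probability measure $\varrho$ on $\R^d$ with a smooth density supported in the unit ball. Let $\varrho_{y,r}$ be its image under $z\mapsto y+rz$.

\begin{lemma}
\label{lemma:spread}
With $c_0=\frac12\int z_1^2\,\d\varrho$, we have $[\mu,\varrho]\ge c_0\int|x-\mm(\mu)|\,\d\mu$ for all $\mu\in\P_2(\R^d)$.
\end{lemma}
\begin{proof}
Let $u(x)$ be the unit vector in the direction of $x-\mm(\mu)$, with $u(\mm(\mu))=0$, and let $\bar u=\int u\,\d\mu$. The measure $\big(1+\frac12(u(x)-\bar u)\cdot z\big)\,\d\mu(x)\,\d\varrho(z)$ is nonnegative and has marginals $\mu$ and $\varrho$. The integral of $x\cdot z$ against it is the claimed lower bound.
\end{proof}

\begin{proposition}
\label{prop:exact}
Let $\omega_1,\dots,\omega_N$ be as in Lemma \ref{lemma:prescribed}. There are $\eta>0$ and probability measures $\nu_0,\nu_1,\nu_2$ with densities in $C_c^\infty(\R^d)$ such that
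\[
	h(\mu)=\frac1{2\eta}\big([\mu,\nu_1]+[\mu,\nu_2]-2[\mu,\nu_0]\big)
\]
satisfies $h(\omega_i)=1$ for all $i$, and $h(\mu)\le\max_i[\mu,\omega_i]$ for all $\mu\in\P_2(\R^d)$.
\end{proposition}
\begin{proof}
Let $\rho$ and $\psi_1,\dots,\psi_N$ be given by Lemma \ref{lemma:prescribed}.

\emph{Step 1: a finite model.} If a union $Q$ of tiles is not convex, some point of $O\setminus Q$ is interior to the convex hull of finitely many points of $O\cap Q$. Let $Y\subset O$ be a finite set that meets every tile and contains such points for every nonconvex $Q$. Distribute the $\rho$-mass of each tile among its points in $Y$, obtaining weights $w_y>0$. The map $X_i=\nabla\psi_i|_Y$ pushes $w$ to $\omega_i$.

Apply Remark \ref{rem:f} to the restriction of $\V$ to $Y$, and scale $f$ so that $|f_y|\le w_y/2$. Call $A\subset Y$ \emph{balanced} if $\sum_Af=0$. Let $V_i$ be the space of maps $Y\to\R^d$ that are constant on the cells of $\psi_i$. A map $x:Y\to\R^d$ is \emph{monotone} if $(x(y)-x(y'))\cdot(y-y')\ge0$ for all $y,y'\in Y$. We claim that
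\begin{equation}
\label{eq:select}
	x\text{ is monotone with balanced level sets}\quad\Longrightarrow\quad x\in V_1\cup\dots\cup V_N .
\end{equation}
Indeed, a balanced level set $\{x=\xi\}$ has the form $Y\cap Q$, where $Q$ is a union of tiles and $\one_Q\in\V$. If $y\in Y$ is interior to the convex hull of $Y\cap Q$, the inequalities $(x(y)-\xi)\cdot(y-y')\ge0$ for $y'\in Y\cap Q$ force $x(y)=\xi$. By the choice of $Y$, the set $Q$ is convex. Lemma \ref{lemma:sep}-(ii) now gives \eqref{eq:select}.

Write $\langle x,x'\rangle=\sum_yw_y\,x(y)\cdot x'(y)$. By Lemma \ref{lemma:sep}-(i), the spaces $V_i$ are independent modulo constants. The $X_i$ are orthogonal to constants, so there is $v:Y\to\R^d$ such that
\begin{equation}
\label{eq:v}
	\langle v,x\rangle=\langle X_i,x\rangle\qquad\forall x\in V_i,\quad i=1,\dots,N.
\end{equation}

\emph{Step 2: the three measures.} Choose $r>0$ so that the closed ball of radius $3r$ about each $y\in Y$ lies in $O$, and let $\eta\max|v|\le r$. Put $w^1=w+f$, $w^2=w-f$ and
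\[
	\nu_j=\sum_yw^j_y\,\varrho_{y,r}\quad(j=1,2),\qquad \nu_0=\sum_yw_y\,\varrho_{y-\eta v(y),\,2r}.
\]
Each bump stays in its tile, and $f$ has zero sum on each cell of $\psi_i$. Hence $\nabla\psi_i$ is the Brenier map from each of the three measures to $\omega_i$, and $h(\omega_i)=\langle v,X_i\rangle=1$.

\emph{Step 3: an upper bound.} Fix $\mu$. For $j=1,2$, let $T_j$ be the Brenier map from $\nu_j$ to $\mu$, and define
\[
	\mu_y^j=(T_j)_\sharp\varrho_{y,r},\qquad \mu_y=\frac{w_y^1\mu_y^1+w^2_y\mu_y^2}{2w_y}.
\]
Let $x^j(y)$ and $x(y)$ be the means of $\mu^j_y$ and $\mu_y$. Note that
\begin{equation}
\label{eq:three}
	\mu=\sum_yw^1_y\mu^1_y=\sum_yw^2_y\mu^2_y=\sum_yw_y\mu_y.
\end{equation}
Using \eqref{eq:concave} in each of the following estimates, we obtain
\begin{align*}
	[\mu,\nu_1]+[\mu,\nu_2]&\le\sum_{j,y}w^j_y\big(y\cdot x^j(y)+r[\mu^j_y,\varrho]\big)
	\le2\sum_yw_y\big(y\cdot x(y)+r[\mu_y,\varrho]\big),\\
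	[\mu,\nu_0]&\ge\sum_yw_y\big((y-\eta v(y))\cdot x(y)+2r[\mu_y,\varrho]\big).
\end{align*}
By Lemma \ref{lemma:spread}, it follows that
\begin{equation}
\label{eq:penalty}
	h(\mu)\le\langle v,x\rangle-\frac{c_0r}{\eta}\Lambda,\qquad\text{where}\quad\Lambda=\sum_yw_y\int|\xi-x(y)|\,\d\mu_y(\xi).
\end{equation}

\emph{Step 4: $x$ is close to some $V_i$.} Below, $C$ denotes constants independent of $\mu$ and $\eta$. The map $x^1$ is monotone, as one sees by integrating
\[
	\big(T_1(y+rz)-T_1(y'+rz)\big)\cdot(y-y')\ge0
\]
against $\varrho$. Moreover $\max|x^1-x|\le C\Lambda$. So $x$ violates the monotonicity inequalities by at most $C\Lambda$.

Comparing the first two sums in \eqref{eq:three}, we get
\begin{equation}
\label{eq:KR}
	\Big|\sum_yf_y\,\varphi(x(y))\Big|\le\Lambda\qquad\text{for every 1-Lipschitz }\varphi .
\end{equation}
Choose $\delta>0$ with $|\sum_Af|\ge\delta$ for all unbalanced sets $A$. Join $y$ and $y'$ if $|x(y)-x(y')|\le\Lambda/\delta$, and let $A\ne Y$ be a component of the resulting graph. The distance $\ell$ between $x(A)$ and $x(Y\setminus A)$ exceeds $\Lambda/\delta$. Taking $\varphi=(\ell-\operatorname{dist}(\cdot,x(A)))_+$ in \eqref{eq:KR} gives $|\sum_Af|<\delta$. Thus every component is balanced, and $x$ oscillates by at most $C\Lambda$ on each of them.

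The monotone maps that are constant on each component form a polyhedral cone. Hoffman's theorem \cite{Hoffman} states that the distance to the solution set of a consistent finite system of linear inequalities is at most a constant times the largest violation. There are only finitely many partitions of $Y$, so the cone contains a map within $C\Lambda$ of $x$. By \eqref{eq:select}, this map belongs to some $V_i$. By \eqref{eq:v},
\[
	\langle v,x\rangle\le\langle X_i,x\rangle+C\Lambda .
\]

\emph{Step 5: conclusion.} Take $\eta$ so small that $c_0r/\eta\ge C$. Then \eqref{eq:penalty} gives $h(\mu)\le\langle X_i,x\rangle$. The plan $\sum_yw_y\,\mu_y\otimes\delta_{X_i(y)}$ shows that $\langle X_i,x\rangle\le[\mu,\omega_i]$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:exact}]
It remains to prove (b)$\Rightarrow$(c). Suppose first that the common variance is positive. After a translation and a dilation, $K=\{\omega_1,\dots,\omega_N\}\subset\Sp$. Apply Proposition \ref{prop:exact} in a subspace of finite dimension $d\ge2$ containing all the supports, taking $H$ itself if it is finite-dimensional. Both $h(\mu)$ and $[\mu,\omega_i]$ depend only on the projection of $\mu$ onto this subspace, so the conclusion holds for all $\mu\in\X$.

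Center the three measures, dilate $\nu_j$ by $1/(2\eta\lambda_j)$ for $j=1,2$, and dilate $\nu_0$ by $1/(\eta|\lambda_0|)$. The resulting triple has $\mm_\lambda=0$ and $h_\lambda(\mu)=h(\mu^\circ)$. By \eqref{eq:split},
\[
	\E_\lambda(\mu)-c_\lambda+1\ge m_2^2(\mu)+1-2\max_i[\mu,\omega_i]=\min_iW_2^2(\mu,\omega_i),
\]
with equality on $K$. This proves \eqref{eq:growth} and $\Bary(\lambda)=K$. If $K=\{\delta_0\}$, apply the same dilations to $\nu_0=\nu_1=\nu_2=\varrho$, for which $h=0$.
\end{proof}

\begin{remark}
The example of \cite[Section 5.3]{TVS} is a degenerate case of this construction. It corresponds to $\psi_i(y)=|y_i|$ on $\R^2$, with $Y=\{\pm1\}^2$, $f_y=y_1y_2/4$, $v(y)=y$, $\eta=1$ and $r=0$.
\end{remark}

\subsection{Counterexample in the case of infinite sets}
\label{ssec:counter}
We construct a countable compact set of finitely supported measures that satisfies condition (b) of Theorem \ref{th:exact} and is contained in no barycenter set. Thus finiteness is needed in Theorem \ref{th:exact}, and the passage to the limit is needed in Theorem \ref{th:sets}.

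Let $X$ have a finitely supported law $\omega\in\Sp$ which is not supported on a line, and fix a unit vector $e$. For $k\ge1$, let $Z_k$ be independent of $X$, equal to $\pm2^ke$ with probability $4^{-k}/2$ each, and equal to $0$ otherwise. For $n\ge2$, put $r_n=\sqrt{1-n^{-2}}$ and let $\omega_{n,k}\in\Sp$ be the law of $r_nX+Z_k/n$. Since $W_2(\omega_{n,k},\omega)\le2/n$, the set
\[
	K=\{\omega\}\cup\{\omega_{n,k}:n\ge2,\ 1\le k\le n^3\}
\]
is compact. None of its elements is supported on a line.

Given $\nu$, let $g$ be the decreasing rearrangement on $(0,1)$ of $|y|$ under $\nu$. Then
\[
	0\le[\omega_{n,k},\nu]-r_n[\omega,\nu]\le\frac{2^k}{n}\int_0^{4^{-k}}g(t)\,\d t .
\]
The lower bound follows by taking $Z_k$ independent of an optimal coupling of $\omega$ and $\nu$. The upper bound follows by estimating the contributions of $X$ and $Z_k$ separately. The squared $L^2$ norm of $\sum_{k\le M}2^k\one_{(0,4^{-k})}$ is $\sum_{k,l\le M}2^{-|k-l|}\le3M$. If $K\subset\Bary(\lambda)$, then $h_\lambda=1$ on $K$. Summing over $k\le n^3$ and integrating, we would get
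\[
	\frac n2\le n^3(1-r_n)\le\sqrt{3n}\int m_2(\nu)\,\d\lambda^+(\nu),
\]
which is false for large $n$.

We do not know whether (a) and (b) of Theorem \ref{th:exact} remain equivalent for finite sets of arbitrary measures.

\section{Nearly Gaussian triples}
\label{sec:gauss}
In this section $H=\R^d$, with $d\ge2$. We prescribe the values of $h_\lambda$ on a generic family and make it very negative away from the dilates of that family.

\begin{proposition}
\label{prop:gauss}
Let $\omega_1,\dots,\omega_N$ be a generic family, $A\subset\R^N$ a compact set, $b\in\R^N$, and $\e,\delta\in(0,1)$. There are $\theta>0$, $t>\max\{1,\theta\}$, and measures $\nu_1,\nu_2,\nu_0^a\in\G_\e$, with $\nu_0^a$ depending $W_2$-continuously on $a\in A$, such that the following holds. For $a\in A$ and $\tau\in[0,1]$, the triple
\[
	\lambda=(1-2t)\delta_{\nu_0^a}+(t+\theta\tau)\delta_{\nu_1}+(t-\theta\tau)\delta_{\nu_2}
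\]
satisfies $h_\lambda(\omega_i)=c_i:=a_i+\tau b_i$ for all $i$, and
\begin{equation}
\label{eq:local}
	h_\lambda(\omega)\le\delta+\max_{i,\ 0\le r\le1}\Big\{rc_i-\frac1\delta W_1(\omega,D_r\omega_i)\Big\}\qquad\forall\omega\in\Sp .
\end{equation}
\end{proposition}
\begin{proof}
Let $\mathcal B$ be the set of centered measures with variance at most one. It is compact for $W_1$, and continuity on $\mathcal B$ will refer to this distance. Let $T_\mu=\nabla\psi_\mu$ be the Brenier map from $\gamma$ to $\mu$, and write $T_i=\nabla\psi_i=T_{\omega_i}$. The map $\mu\mapsto T_\mu$ is continuous from $\mathcal B$ to $L^1(\gamma)$, because it is continuous in measure and bounded in $L^2(\gamma)$. By Lemma \ref{lemma:sep}-(i), the $T_i$ are linearly independent.

\emph{Step 1: the positive measures.} Apply Remark \ref{rem:f} to $\V$, regarded as a space of functions on the set of tiles. This assigns a number to each tile. The indicators of the tiles and the functions $y\cdot T_i(y)$ are linearly independent on $O$, as one sees by taking gradients. So there is $f\in C_c^\infty(O)$ whose integrals over the tiles are the assigned numbers, and such that
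\[
	\int y\cdot T_i(y)f(y)\,\d y=b_i,\qquad i=1,\dots,N.
\]
For large $\theta$, the densities $\nu_1=\gamma+f/(2\theta)$ and $\nu_2=\gamma-f/(2\theta)$ belong to $\G_\e$. Define two continuous functions on $\mathcal B$ by
\[
	P(\mu)=2[\mu,\gamma]-[\mu,\nu_1]-[\mu,\nu_2],\qquad q(\mu)=\theta\big([\mu,\nu_1]-[\mu,\nu_2]\big).
\]
By \eqref{eq:concave}, $P\ge0$. If $P(\mu)=0$, the average of the optimal plans for $\nu_1$ and $\nu_2$ is optimal for $\gamma$. Both plans are then concentrated on the graph of $T_\mu$, and so
\begin{equation}
\label{eq:common}
	(T_\mu)_\sharp\nu_1=(T_\mu)_\sharp\nu_2 .
\end{equation}
Since $f$ has zero integral on each cell of $\psi_i$, the map $T_i$ pushes both $\nu_1$ and $\nu_2$ to $\omega_i$. Hence $P(\omega_i)=0$ and $q(\omega_i)=b_i$.

\emph{Step 2: a second penalty.} Take nonnegative functions $\chi_n\in C_c^\infty(O)$ that increase to $+\infty$ at every point of $O$, and set
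\[
	\Lambda_n(\mu)=-\int\nabla\chi_n\cdot T_\mu\,\d y=\int\chi_n\,\d(\Delta\psi_\mu).
\]
These functions are continuous on $\mathcal B$, nonnegative and nondecreasing in $n$, and they vanish at each $\omega_i$.

Suppose that $\mu\in\mathcal B$ and that $\Lambda_n(\mu)+nP(\mu)$ stays bounded. Then $\Delta\psi_\mu=0$ in $O$, so the convex function $\psi_\mu$ is affine on each tile. Its cells are therefore convex unions of tiles. By \eqref{eq:common}, $f$ has zero integral on each of these cells, so their indicators belong to $\V$. By Lemma \ref{lemma:sep}-(ii), $\psi_\mu$ is affine on the cells of a single $\psi_i$. By rigidity, $\mu=D_r\omega_i$ with $0\le r\le1$.

\emph{Step 3: compactness.} Choose vector fields $V_a\in C_c^\infty(O;\R^d)$, affine in $a$, with $\int(y-V_a)\cdot T_i\,\d\gamma=a_i$ for all $i$. On the compact set $\mathcal B\times A\times[0,1]$, consider the continuous functions
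\[
	u_n(\mu,a,\tau)=\int(y-V_a)\cdot T_\mu\,\d\gamma+\tau q(\mu)-\Lambda_n(\mu)-nP(\mu).
\]
They are nonincreasing in $n$. They equal $rc_i$ at $\mu=D_r\omega_i$, and by Step 2 they tend to $-\infty$ at every other $\mu$. The right-hand side of \eqref{eq:local} defines a continuous function $u$ on the same compact set. The open sets $\{u_n<u\}$ increase and cover it, so we can fix $n$ with $u_n<u$ everywhere.

\emph{Step 4: the negative measure.} Put
\[
	V=V_a-\frac{\nabla\chi_n}{\gamma},\qquad \Phi={\rm id}+\frac{V}{2t-1},\qquad\nu_0^a=\Phi_\sharp\gamma .
\]
Choose $t>\max\{1,\theta,n\}$ so large that, for all $a\in A$, the map $\Phi$ is a diffeomorphism preserving each tile and $\nu_0^a\in\G_\e$. The plan $(T_\mu,\Phi)_\sharp\gamma$ gives
\begin{equation}
\label{eq:neg}
	(2t-1)[\mu,\nu_0^a]\ge(2t-1)[\mu,\gamma]+\int V_a\cdot T_\mu\,\d\gamma+\Lambda_n(\mu).
\end{equation}
Consequently, for $\mu\in\mathcal B$,
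\[
	h_\lambda(\mu)=2t[\mu,\gamma]-tP(\mu)+\tau q(\mu)-(2t-1)[\mu,\nu_0^a]\le u_n(\mu,a,\tau),
\]
which proves \eqref{eq:local}. For $\mu=\omega_i$ we have $T_i\circ\Phi=T_i$, so the plan is optimal and \eqref{eq:neg} is an equality. Hence $h_\lambda(\omega_i)=c_i$.
\end{proof}

\begin{corollary}
\label{cor:near}
In the setting of Proposition \ref{prop:gauss}, let the $\omega_i$ be supported in $\{|x|\le R\}$, and let $c\ge\max_ic_i$ with $c>2\delta$. If $\omega\in\Sp$ and $h_\lambda(\omega)\ge c-\delta$, then there is $i$ such that
\[
	h_\lambda(\omega)\le c_i+\delta,\qquad W_2^2(\omega,\omega_i)\le\frac{4\delta}c+4R\delta^2 .
\]
\end{corollary}
\begin{proof}
Let $(i,r)$ attain the maximum in \eqref{eq:local}, and let $W=W_1(\omega,D_r\omega_i)$. Then $rc_i-W/\delta\ge c-2\delta>0$. Hence $c_i>0$, $r\ge1-2\delta/c$ and $W\le2\delta^2$. The first inequality now follows from \eqref{eq:local}, and the second from $[\omega,\omega_i]\ge r-RW$.
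\end{proof}

\section{Proofs of Theorems \ref{th:sets}, \ref{th:mosco} and \ref{th:curves}}
\label{sec:proofs}

\begin{proof}[Proof of Theorem \ref{th:sets}]
We prove (b)$\Rightarrow$(c). A Dirac mass is a limit of measures with positive variance. So, after a translation and a dilation, it suffices to treat $K\subset\Sp$. Such a set is a Hausdorff limit of finite sets of finitely supported elements of $\Sp$, none supported on a line. Theorem \ref{th:exact} then gives (c).

Now let $H=\R^d$. Since dilations do not preserve $\G_\e$, we keep the common standard deviation $c>0$. By Lemma \ref{lemma:generic}, it suffices to approximate $\{D_c\omega_1,\dots,D_c\omega_N\}$ for a generic family. Let $B_i\subset\Sp$ be disjoint closed $W_2$-balls about the $\omega_i$, as small as we like. Apply Proposition \ref{prop:gauss} with $b=0$, $\tau=0$ and $A=[c-\delta,c]^N$, and write $h_a$ for $h_\lambda$.

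If $\delta$ is small, Corollary \ref{cor:near} shows that every $\omega\in\Sp$ with $h_a(\omega)\ge c-\delta$ lies in some $B_i$ and satisfies $h_a(\omega)\le a_i+\delta$. Thus $M_i(a)=\sup_{B_i}h_a$ belongs to $[a_i,a_i+\delta]$. The functions $M_i$ are continuous, since $|h_a-h_{a'}|\le(2t-1)W_2(\nu_0^a,\nu_0^{a'})$ on $\Sp$. By Brouwer's theorem, the map
\[
	a\longmapsto\big(c-M_i(a)+a_i\big)_{i=1}^N
\]
has a fixed point in $A$. At this point, $M_i(a)=c=\sup_\Sp h_a$ for every $i$. By Proposition \ref{prop:nec}-(ii), each $B_i$ contains a maximizer, and there are no maximizers elsewhere. After centering the three measures, $\Bary(\lambda)$ is contained in $\bigcup_iD_cB_i$ and meets each $D_cB_i$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:mosco}]
If $\mm_\lambda=0$, then $\E_\lambda-\E_\lambda(\delta_0)=m_2^2-2h_\lambda$ by \eqref{eq:split}.

(a)$\Rightarrow$(b). The function $\HH=\mathcal F-m_2^2$ is the $\Gamma$-limit of $-2h_{\lambda^n}$ for $W_2$. It is therefore translation invariant and homogeneous, with $\HH(\delta_0)\le0$. Since $\HH>-\infty$, homogeneity gives $\HH(\delta_0)=0$. A diagonal choice of recovery sequences shows that the Mosco limit $\mathcal F$ is weakly sequentially lower semicontinuous. The same then holds for $\mathcal F(D_r\,\cdot)/r=rm_2^2+\HH$. Moments are bounded along weakly convergent sequences, so we may let $r\to0$.

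(b)$\Rightarrow$(c). By weak compactness and homogeneity, $\HH\ge-C\sd$ for some $C\geq0$. Choose $\bar\omega_i\in\Sp$ so that the points $(\bar\omega_i,\HH(\bar\omega_i))$ are dense in the graph of $\HH$ over $\Sp\cap\{\HH<\infty\}$. For each $n\ge2$, take a generic family $\omega^n_1,\dots,\omega^n_n$ with $W_2(\omega_i^n,\bar\omega_i)\le n^{-2}$. Apply Proposition \ref{prop:gauss} with
\[
	a_i=-\HH(\bar\omega_i)/2,\qquad b=0,\qquad\tau=0,\qquad\delta=1/n,
\]
and center the three measures. Call the resulting triple $\lambda^n$ and put $\HH_n=-2h_{\lambda^n}$. Then $\HH_n(\omega_i^n)=\HH(\bar\omega_i)$ for $i\le n$. By density, translation and dilation, this gives a recovery sequence at every non-Dirac $\mu$ with $\HH(\mu)<\infty$. At all other measures, the constant sequence is a recovery sequence.

By \eqref{eq:local} and homogeneity, for each centered $\mu$ there is a measure $\tilde\mu=D_r\bar\omega_i$, with $0\le r\le\sd(\mu)$, such that
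\[
	\HH_n(\mu)\ge\HH(\tilde\mu)+2nW_1(\mu,\tilde\mu)-\frac4n\sd(\mu).
\]
Let $\mu_n\to\mu$ weakly, and apply this inequality to $\mu_n^\circ$, obtaining measures $\tilde\mu_n$. The values $\HH(\tilde\mu_n)$ are bounded below. Along any subsequence on which $\HH_n(\mu_n)$ is bounded above, we thus have $W_1(\mu_n^\circ,\tilde\mu_n)\to0$, and so $\tilde\mu_n\to\mu^\circ$ weakly. Hence $\liminf\HH_n(\mu_n)\ge\HH(\mu)$. Since $m_2^2$ is weakly lower semicontinuous, the proof is complete.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:curves}]
We prove (b)$\Rightarrow$(c). Fix $\zeta>0$, and choose a smooth function $g>0$ on $[0,1]$ with $g''>0$ and $|g(\tau)-\sd(\mu_\tau)|\le\zeta$. For $i=0,\dots,N$, let $c_i(\tau)=a_i+\tau b_i$ be the tangent to $g$ at $\tau_i=i/N$, and let $c(\tau)=\max_ic_i(\tau)$. Take $N$ so large that $c>0$, $|c-g|\le\zeta$, and
\[
	W_2(\mu_\tau^\circ,\mu^\circ_{\tau'})\le\zeta\qquad\text{whenever }|\tau-\tau'|\le1/N .
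\]
By Lemma \ref{lemma:generic}, there is a generic family $\omega_0,\dots,\omega_N$ such that $D_{\sd(\mu_{\tau_i})}\omega_i$ is within $\zeta$ of $\mu^\circ_{\tau_i}$. By strict convexity, for small $\delta$ we have
\begin{equation}
\label{eq:gap}
	c_i(\tau)<c(\tau)-\delta\qquad\text{whenever }|\tau-\tau_i|\ge1/N .
\end{equation}

Let $\lambda^\tau$ be the triples given by Proposition \ref{prop:gauss} with $A=\{a\}$. Write $\mm(\mu_\tau)=z_0+\tau z_1$, and translate $\nu_0^a,\nu_1,\nu_2$ so that their means are $z_0$, $z_0+z_1/(2\theta)$ and $z_0-z_1/(2\theta)$. Then $\mm_{\lambda^\tau}=\mm(\mu_\tau)$.

Let $\mu\in\Bary(\lambda^\tau)$. By Proposition \ref{prop:nec}-(i), $\mu^\circ=D_s\omega$, where $\omega\in\Sp$ and $s=h_{\lambda^\tau}(\omega)\ge c(\tau)$. Corollary \ref{cor:near} gives an index $i$ with $s\le c_i(\tau)+\delta$, and such that $W_2(\omega,\omega_i)$ tends to zero with $\delta$, uniformly in $\tau$ and $\mu$. By \eqref{eq:gap}, $|\tau-\tau_i|<1/N$. Hence $|s-\sd(\mu_{\tau_i})|\le\delta+3\zeta$, and
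\[
	W_2(\mu,\mu_\tau)=W_2(\mu^\circ,\mu_\tau^\circ)\le\delta+5\zeta+\sd(\mu_{\tau_i})W_2(\omega,\omega_i)\le6\zeta
\]
if $\delta$ is small enough. Since $\zeta$ is arbitrary, (c) follows.
\end{proof}

\end{document}
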